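# A Square-Root Barrier for Plug-and-Play Posterior Sampling in One-Bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wu and Liu showed that exact posterior sampling recovers a signal from a number of noisy one-bit measurements proportional to $k$, the logarithm of the approximate covering number of the prior, whatever the ambient dimension $n$. They proposed a split Gibbs sampler, PnP-OneBit, as its practical form. We show that their guarantee cannot be extended to this algorithm, even when the prior is known and both Gibbs steps are exact, and we find the best guarantee that does hold. In the compressive regime, at noise level $\sigma$ and small geodesic error $\eta$, the worst-case sample complexity of PnP-OneBit is
$$\sqrt{2(1+\sigma^2)\,n\,k}\,/\,\eta,$$
including the leading constant. Below this threshold, we construct a prior on which every annealing schedule fails for $e^{\Omega(k)}$ iterations. Above it, $O(\log(1/\eta))$ iterations suffice for every prior, also under Wasserstein mismatch. On the same hard prior, the sampler fails with up to nearly $n/2$ unquantized measurements, so discarding magnitudes can make it succeed.

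## 1 Introduction

In noisy one-bit compressed sensing, a signal $x^*\in\mathbb S^{n-1}$ is drawn from a prior $R$ and observed through
$$y=\operatorname{sign}(Ax^*+\xi),\qquad A_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1),\qquad \xi\sim\mathcal N(0,\sigma^2I_m).\tag{1}$$
Suppose most of $R$ is covered by $e^k$ caps of radius $\eta$. Ma, Wu and Liu [1] proved that an exact posterior sample has error $O(\eta)$ once $m\gtrsim(\eta^{-2}+\sigma^2\eta^{-4})k$. The dimension $n$ does not appear.

A diffusion model provides a Gaussian denoiser rather than an exact sampler for (1). The algorithm of [1], PnP-OneBit, therefore alternates a likelihood step and a denoising step. Its stationary law approaches the posterior as a coupling parameter tends to zero, but the recovery theorem of [1] does not cover it. How much of that theorem can be carried over to the algorithm?

We show that the dimension-free bound is lost, and that the right number of measurements is
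$$m_\star(k,\eta):=\frac{\sqrt{2(1+\sigma^2)\,n\,k}}{\eta}.\tag{2}$$
For example, fix $\sigma$ and a small $\eta$, and let $k=\sqrt n$. Exact posterior sampling needs $O(n^{1/2})$ measurements. In the worst case PnP-OneBit needs $\Theta(n^{3/4})$, unless it runs for $\exp(\Omega(\sqrt n))$ iterations.

### 1.1 Related works

Approximate covering numbers were introduced by Jalal et al. [2] for linear Gaussian measurements, and Adcock and Huang [3] extended the theory to general linear operators. Like [1], both analyze exact posterior sampling.

The split Gibbs sampler is due to Vono, Dobigeon and Chainais [4]. It underlies several plug-and-play methods [5–8]. Xu and Chi [7] prove asymptotic consistency under annealing and stability under inexact steps. Wu et al. [8] prove stationarity in average Fisher information. The closely related proximal sampler mixes quickly under log-concavity or isoperimetry [9]. Other diffusion-based samplers have efficient guarantees for log-concave priors [10] and for sparse recovery [11]. We know of no earlier bound on the number of one-bit measurements that split Gibbs sampling needs.

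On the negative side, posterior sampling from a denoiser is computationally hard in the worst case [12, 13]. Our obstruction is different: a single call to the denoiser solves our instance (Remark 3). It is closer to the free energy barriers that Bandeira et al. [14] exhibit for cold-start MCMC. Here the barrier holds at all values of the coupling parameter and disappears at an exactly determined sample size.

The closest work is [1], whose model, algorithm and complexity measure we keep. Our upper bound borrows the separate estimation of a posterior's numerator and denominator from the theory of posterior contraction [15], and applies it to a single Gibbs transition.

### 1.2 Contributions

- Section 3.1 shows that slightly more than $m_\star$ measurements suffice for every prior. The proof needs no mixing assumption, and the coupling parameter does not depend on the prior.
- Section 3.2 contains the main result, a matching lower bound for all schedules and exponentially many iterations.
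- Section 4 shows that on the same prior the sampler fails with up to nearly $n/2$ unquantized measurements.

## 2 Preliminaries

**Definition 1 (Distances and covering number).** Let $\mathrm d_{\mathrm S}(x,x')=\frac1\pi\arccos\langle x,x'\rangle$, and let $\mathcal W_{p,\mathrm{geo}}$ be the associated Wasserstein distance. The number $\mathrm{Cov}_{\eta,\delta}(R)$ is the least number of closed $\mathrm d_{\mathrm S}$-balls of radius $\eta\ge0$ whose union has $R$-mass at least $1-\delta$.

**Definition 2 (PnP-OneBit with exact steps).** Let $P$ be a prior on $\mathbb S^{n-1}$ and let $\varrho_0,\dots,\varrho_{K-1}>0$ be a schedule. Start from $x^{(0)}\sim\mathcal N(0,I_n)$, independent of the data. For $j=0,\dots,K-1$, draw $z^{(j)}$ and then $x^{(j+1)}$ from the laws proportional to
$$\prod_{i=1}^m\Phi\Big(\frac{y_ia_i^\top z}{\sigma}\Big)e^{-\|z-x^{(j)}\|^2/2\varrho_j^2}\,dz
\qquad\text{and}\qquad
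e^{-\|x-z^{(j)}\|^2/2\varrho_j^2}\,P(dx).$$
Here $a_i^\top$ are the rows of $A$ and $\Phi$ is the standard normal distribution function. This is Algorithm 1 of [1], with its Langevin and DDIM subroutines replaced by the conditional laws they approximate.

**Definition 3 (Rescaled steps).** Put $b=1/\varrho$, $w=bz$ and $B=\operatorname{diag}(y)A$. From state $x$, the *likelihood step* draws $w\sim Q_{bx}$, where
$$Q_u(dw)=e^{\langle u,w\rangle-F(u)}\prod_{i=1}^m\Phi\Big(\frac{(Bw)_i}{b\sigma}\Big)\,\mathcal N(0,I_n)(dw)$$
and $F(u)$ is the log normalizer. Since $P$ lives on the sphere, the *prior step* draws $x'$ proportionally to $e^{b\langle w,x'\rangle}P(dx')$. We also set
$$\Sigma=BB^\top+b^2\sigma^2I_m,\qquad \Psi(q)=\log\Pr_{V\sim\mathcal N(q,\Sigma)}(V\ge0),\qquad\lambda=\nabla\Psi,$$
suppressing the dependence on $b$.

**Definition 4 (Drift).** The drift of the sampler is
$$\mu:=\frac{2m}{\pi\sqrt{(1+\sigma^2)n}}.$$
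With $\theta:=\pi\eta$, it satisfies $\theta\mu=\sqrt{8k}\,m/m_\star(k,\eta)$.

**Conventions.** Fix a slack $\gamma\in(0,\frac12]$ and a bound $\bar\sigma$, and let $0<\sigma\le\bar\sigma$. The constants $c,C$ depend only on $(\gamma,\bar\sigma)$. The proofs use a parameter $\tau\le1/20$, chosen small in terms of $(\gamma,\bar\sigma)$. We then take $c=\tau^2/4$ and $C$ large. In the lemmas and proofs, $O(\cdot)$ hides constants depending only on $\bar\sigma$, and $c_0>0$ is absolute.

## 3 Main results

Both bounds come from one picture, which the lemmas below make precise. When $m\ll n$, the likelihood step behaves roughly like
$$w\approx bx+\mu x^*+\mathcal N(0,I_n).$$
The first term holds the chain at its current state. The second carries the data, and its size is only about $m/\sqrt n$.

### 3.1 Upper bound

**Theorem 3.1 (Recovery for every prior).** Let $R,P$ be distributions on $\mathbb S^{n-1}$ with $\mathcal W_{p,\mathrm{geo}}(R,P)\le\rho$. Let $\delta,\zeta\in(0,1)$, $\varepsilon_\delta=\rho/\delta^{1/p}$, $\eta_0\ge0$ and $0<\eta\le c$. Put
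$$k=\log\mathrm{Cov}_{\eta_0,\delta}(R)+C\log(2/\zeta),$$
and suppose that $(1+\gamma)\,m_\star(k,\eta)\le m\le cn$.

Run PnP-OneBit with prior $P$, from any initialization, for $K>L:=\lceil C\log(1/\eta)\rceil$ iterations. Suppose the last $L$ iterations use
$$\varrho=\frac2\mu=\frac{\pi\sqrt{(1+\sigma^2)n}}{m}.$$
Then, over $x^*\sim R$, $A$, $\xi$ and the sampler,
$$\Pr\big(\mathrm d_{\mathrm S}(x^{(K)},x^*)\ge\eta+C(\eta_0+\varepsilon_\delta)\big)\le2\delta+\zeta.$$
If $P=R$, one may also take $\delta=\varepsilon_\delta=0$.

**Remark 1.** Theorem 3.1 of [1] requires the mismatch to be at most of order $\sigma$ times a separation gap. No such condition appears here, and the constants stay bounded as $\sigma\to0$.

The proof starts with two deterministic facts about the likelihood step.

**Lemma 3.2 (Regularity).** We have $F(u)=\|u\|^2/2+\Psi(Bu)$, $-\Sigma^{-1}\preceq\nabla^2\Psi\preceq0$ and $0\preceq\nabla^2F\preceq I$. The mean of $Q_u$ is $\nabla F(u)=u+B^\top\lambda(Bu)$. For all $f\in\mathbb R^n$ and $t>0$,
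$$Q_u\big(\langle w-\nabla F(u),f\rangle>\|f\|\sqrt{2t}\big)\le e^{-t}.\tag{3}$$

**Lemma 3.3 (Nearly orthogonal rows).** Let $\psi=\Phi'/\Phi$, applied coordinatewise. If $\nu>0$ and $\|\nu\Sigma^{-1}-I\|\le\kappa\le\frac12$, then for all $q$,
$$\big\|\sqrt\nu\,\lambda(q)-\psi(q/\sqrt\nu)\big\|\le O(\kappa)\big(\sqrt m+\|q\|/\sqrt\nu\big).$$

The next lemma identifies the drift at the true signal.

**Lemma 3.4 (Drift at the signal).** Fix $x^*$. Let $m\le\bar m\le\tau^2n$ and $\bar\mu=\mu\bar m/m$. Let $h=Bx^*$, and let $\mathcal G$ be the $\sigma$-field generated by $h$ and $BB^\top$. Write
$$B^\top\lambda(bh)=\mu_bx^*+g_b,\qquad g_b\perp x^*,\qquad\omega_b=\|g_b\|/\sqrt{n-1}.$$
Then $\mu_b$ and $\omega_b$ are $\mathcal G$-measurable, and for fixed $b$ and $f$,
$$\mathbb E\big[e^{\langle g_b,f\rangle}\mid\mathcal G\big]\le e^{\omega_b^2\|f\|^2/2}.\tag{4}$$
There is an event $\mathcal E\in\mathcal G$ of probability $1-O(e^{-c_0\tau^2\bar m})$ on which, for all $b>0$ and with $\nu=n+b^2\sigma^2$:

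1. $\|h\|\le2\sqrt{\bar m}$, $\ \|\Sigma^{-1}\|\le2/n$, $\ \|\nu\Sigma^{-1}-I\|\le10\tau$, and $\|\lambda(0)\|=O(\sqrt{\bar m/n})$;
2. $\sqrt{n/\nu}\,\mu-O(\tau)\bar\mu-8\tau^2b\le\mu_b\le\mu+O(\tau)\bar\mu$;
3. $\omega_b\le O(\tau)(1+b/\sqrt n)$.

The last ingredient controls a full iteration for an arbitrary prior.

**Lemma 3.5 (One-step bound).** Let $P(U)\ge e^{-k_0}$, and let $\bar x$ be the mean of $P(\cdot\mid U)$. Let $x'$ result from one iteration started at $x$, and put $d=\|x-\bar x\|$. For every Borel set $S$ and every $t>0$,
$$\Pr(x'\in S\mid x,A,y)\le e^{-t}+e^{k_0+b^2d^2/2+bd\sqrt{2t}}\int_Se^{F(bv)-F(b\bar x)}\,P(dv).$$

Up to lower-order terms, these lemmas give
$$\tfrac{b\mu}{2}\|x'-x^*\|^2\le k+\tfrac{b^2}2\|x-x^*\|^2.$$
This recursion contracts when $b<\mu$. Its fixed point $2k/(b(\mu-b))$ is smallest at $b=\mu/2$, where it equals $8k/\mu^2$. Appendix A gives the details.

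### 3.2 Lower bound

**Theorem 3.6 (Square-root barrier).** Let $0<\eta\le c$, and let $N$ be an integer such that $k:=\log N$ satisfies $C\le k\le c\eta^2n$. There is a prior $R$ on $N+1$ points, at pairwise geodesic distance at least $\eta$, with the following property.

Run PnP-OneBit with $P=R$ for $K\le N^c$ iterations. Let the schedule take values in any fixed set $\Lambda\subset(0,\infty)$ of size at most $N^c$. Each $\varrho_j$ may depend on $x^*$, the data and the iterates so far. Suppose that $m\le cn$ and that one of the following holds:

- **(a)** $x^{(0)}\sim\mathcal N(0,I_n)$ and $m\le(1-\gamma)\,m_\star(k,\eta)$;
- **(b)** $x^{(0)}\sim\mathcal N(0,s^2I_n)$ for any fixed $s\ge0$, and $m\le m_\star(k,\eta)/3$.

Then
$$\Pr\Big(\min_{1\le j\le K}\mathrm d_{\mathrm S}(x^{(j)},x^*)<\eta\Big)\le N^{-c}.$$

Every deterministic schedule of length at most $N^c$ is covered. Part (b) shows that rescaling the initialization can affect only the constant.

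**Remark 2 (Comparison of the two bounds).** Apply Theorem 3.1 with $P=R$ and $\eta_0=\delta=0$. Suppose that $\eta$ and $m_\star/n$ are small, $N$ is large, and the failure probability is fixed. Then the worst-case sample complexity over priors on $N+1$ points is $(1\pm2\gamma)\,m_\star(\log N,\eta)$. This holds for every iteration budget with $L<K\le N^c$.

**Remark 3 (The instance is easy for other methods).** By Theorem 3.1 of [1], exact posterior sampling recovers $x^*$ from $O((\eta^{-2}+\sigma^2\eta^{-4})k)$ measurements.

The linear estimator of Plan and Vershynin [16] also succeeds. Indeed $A^\top y=(\sum_ih_i)x^*+\sqrt m\,Z$, where $Z$ is standard Gaussian on $x^{*\perp}$. A union bound shows that, once $m\ge Ck/\eta^2$, the signal maximizes $\langle A^\top y,x\rangle$ over the support with high probability. One denoising step at $z=A^\top y$ with $\varrho\to0$ returns this maximizer. The barrier therefore comes from the Gibbs iteration itself.

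**The hard prior.** The hypotheses give $\theta\le\tau$ and $k\le\tau^2\theta^2n$. Fix a unit vector $v_0$. Choose unit vectors $v_1,\dots,v_N\perp v_0$ with $|\langle v_i,v_l\rangle|\le\tau$ for $i\ne l$. They exist because independent uniform vectors fail with probability at most $N^2e^{-(n-1)\tau^2/2}<1$. Set
$$x_i=\cos\theta\,v_0+\sin\theta\,v_i,\qquad R=N^{-\tau}\delta_{v_0}+\frac{1-N^{-\tau}}N\sum_{i=1}^N\delta_{x_i}.\tag{5}$$
Thus a signal is a common background plus one of $N$ patterns, and on rare occasions the background alone.

The background is the trap. For small $b$, its prior weight, much larger than that of $x^*$, outweighs the data. For large $b$, it wins because it is closer than $x^*$ to every other support point. Below $m_\star$, these two ranges cover all $b$.

In the next three lemmas, $P=R$ and $b>0$ is fixed. After relabeling, we condition on $x^*=x_1$.

**Lemma 3.7 (Trap).** Under the hypotheses of Theorem 3.6, the following holds with probability $1-O(e^{-\tau^2k})$ over $(A,\xi)$. From every support point $x\neq x^*$, one iteration moves to $x^*$ with probability at most $2e^{-\tau^2k}$.

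The first iteration starts outside the support and needs a separate argument.

**Lemma 3.8 (Many competitors).** Let $w$ be a random vector whose law is invariant under orthogonal maps fixing $x^*$. Let $w_\perp$ be its projection onto $x^{*\perp}$, and let $x'$ be the output of the prior step. Then
$$\Pr\Big(x'=x^*\ \text{ and }\ \theta\langle w,x^*\rangle\le(1-\tfrac\gamma4)\sqrt{2k/n}\,\|w_\perp\|\Big)=O(e^{-\tau^2k}).$$

**Lemma 3.9 (First iteration).** Under the hypotheses of Theorem 3.6, with $\varrho_0=1/b$, we have $\Pr(x^{(1)}=x^*)=O(e^{-\tau^2k})$.

Theorem 3.6 follows by a union bound over the schedule and the iterations. The proofs are in Appendix B.

## 4 Unquantized measurements

One might expect quantization to be the cause of the barrier. In fact the sampler does worse without it.

**Theorem 4.1.** Keep $\eta$, $N$, $R$, $K$ and the class of schedules from Theorem 3.6. Suppose the sampler observes $\tilde y=Ax^*+\xi$, uses the exact likelihood $\exp(-\|\tilde y-Az\|^2/2\sigma^2)$, and starts from $x^{(0)}\sim\mathcal N(0,I_n)$. If $m\le(1-\gamma)n/2$, then
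$$\Pr\Big(\min_{1\le j\le K}\mathrm d_{\mathrm S}(x^{(j)},x^*)<\eta\Big)\le N^{-c}.$$

So for $2m_\star\le m\le cn$, the sampler fails on $\tilde y$ under every such schedule. By Theorem 3.1, it succeeds on $\operatorname{sign}(\tilde y)$ in logarithmically many iterations.

The reason is the scale of the drift. The Gaussian likelihood moves $w$ toward the signal by at most about $b\frac mn(x^*-x)$. This is proportional to $b$, as is the term $bx$ that holds the chain in place. The one-bit drift $\mu x^*$ does not shrink with $b$, so taking $b<\mu$ lets it dominate. The proof is in Appendix C.

## 5 Conclusion

The covering number alone does not control recovery by PnP-OneBit. Its worst-case sample complexity is governed by the geometric mean of $k$ and $n$, and a single coupling value attains the optimal constant.

The lower bound is a worst case over priors, so it does not conflict with the image experiments of [1]. It concerns exact Gibbs steps and Gaussian initialization. If every step is simulated to total variation error $\epsilon$, our probabilities change by at most $2K\epsilon$. We make no claim about coarser discretizations. It remains open to characterize the priors on which the sampler matches exact posterior sampling.

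## Appendix A. Upper bound proofs

**Proof roadmap.** We express the likelihood step through a Gaussian orthant probability and compare it with the case of orthogonal rows. This gives the drift at $x^*$. Convexity then controls $F$ on the whole sphere, and Lemma 3.5 turns this control into a contraction.

Besides the usual Gaussian, spherical, Hoeffding and Bernstein concentration inequalities [19], we use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [17].
- **(F2)** If $W$ has density proportional to $e^{-W^\top JW/2}$ on a convex set and $J\succeq I/2$, then $\operatorname{Var}\phi(W)\le2\,\mathbb E\|\nabla\phi(W)\|^2$ [17].
- **(F3)** For $m\le n$, the singular values of $A$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [18].
- **(F4)** If $X$ is uniform on $\mathbb S^{d-1}$, then $\mathbb Ee^{\langle X,f\rangle}\le e^{\|f\|^2/2d}$. This follows by comparing even moments.

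### A.1 Proof of Lemma 3.2

Let $G,G'$ be independent standard Gaussian vectors. Completing the square gives
$$e^{F(u)}=e^{\|u\|^2/2}\Pr\big(B(u+G)+b\sigma G'\ge0\big),$$
which is the formula for $F$. Differentiating $\Psi$, with $V\sim\mathcal N(q,\Sigma)$, gives
$$\lambda(q)=\Sigma^{-1}\mathbb E[V-q\mid V\ge0],\qquad\nabla^2\Psi(q)=\Sigma^{-1}\operatorname{Cov}(V\mid V\ge0)\,\Sigma^{-1}-\Sigma^{-1}.$$
Thus $\nabla^2\Psi\succeq-\Sigma^{-1}$. By (F1), $\Psi$ is concave, so $\nabla^2F\preceq I$. Since $F$ is a log normalizer, it is convex and its gradient is the mean of $Q_u$. Finally,
$$\log\mathbb E_{Q_u}e^{\langle w-\nabla F(u),f\rangle}=F(u+f)-F(u)-\langle\nabla F(u),f\rangle\le\|f\|^2/2,$$
and Chernoff's bound gives (3). ∎

The same computation in one dimension shows that $\psi$ is decreasing and 1-Lipschitz. Hence
$$0<\psi(t)\le\psi(0)+\max(-t,0),\qquad\psi(0)=\sqrt{2/\pi}.\tag{6}$$

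### A.2 Proof of Lemma 3.3

By scaling, assume $\nu=1$. Let $M=\Sigma^{-1}-I$. For $t\in[0,1]$, let $\mathbb E_t$ refer to the density proportional to $e^{-W^\top(I+tM)W/2}$ on $\{W\ge-q\}$. Then $\mathbb E_0W=\psi(q)$ and $\lambda(q)=(I+M)\mathbb E_1W$.

For a unit vector $f$, Cauchy–Schwarz and (F2) give
$$\Big|\frac d{dt}\mathbb E_t\langle f,W\rangle\Big|=\Big|\operatorname{Cov}_t\big(\langle f,W\rangle,\tfrac12W^\top MW\big)\Big|\le2\kappa\big(\mathbb E_t\|W\|^2\big)^{1/2}\le2\kappa\big(\sqrt{2m}+\|\mathbb E_tW\|\big).$$
By Grönwall's inequality,
$$\|\mathbb E_1W-\psi(q)\|\le(e^{2\kappa}-1)\big(\sqrt{2m}+\|\psi(q)\|\big).$$
The claim follows because $\|M\|\le\kappa$ and, by (6), $\|\psi(q)\|\le\sqrt m+\|q\|$. ∎

### A.3 Proof of Lemma 3.4

Write $B=hx^{*\top}+B_\perp$. The signs $y$ depend on $A$ only through $Ax^*$. So the rows of $B_\perp$ are independent standard Gaussian vectors in $x^{*\perp}$, independent of $h$. The $h_i$ are i.i.d., with
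$$|h_i|=|a_i^\top x^*|,\qquad\mathbb Eh_i=\sqrt{\frac{2}{\pi(1+\sigma^2)}}.$$

The vector $\lambda(bh)$ is $\mathcal G$-measurable. Hence so are $\mu_b=\langle h,\lambda(bh)\rangle$ and the norm of $g_b=B_\perp^\top\lambda(bh)$. Multiplying $B$ on the right by an orthogonal map fixing $x^*$ preserves its law, leaves $h$ and $BB^\top$ unchanged, and rotates $g_b$. Given $\mathcal G$, the vector $g_b$ is therefore uniform on a sphere in $x^{*\perp}$, and (F4) gives (4).

Let $\mathcal E$ be the event that
$$\|BB^\top/n-I\|\le5\tau,\qquad\|h\|\le2\sqrt{\bar m},\qquad\Big|\sum_ih_i-m\,\mathbb Eh_1\Big|\le\tau\bar m.$$
The matrices $B$ and $A$ have the same singular values. The probability bound thus follows from (F3) with $t=\tau\sqrt n$, Gaussian concentration, and Hoeffding's inequality for sub-Gaussian variables.

On $\mathcal E$ we have $\|\Sigma/\nu-I\|\le5\tau$, which gives both matrix bounds in item 1. Lemma 3.3 at $q=0$ gives
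$$\big\|\sqrt\nu\,\lambda(0)-\sqrt{2/\pi}\,\mathbf 1\big\|=O(\tau\sqrt m).$$
This completes item 1 and shows that $\langle h,\lambda(0)\rangle=\sqrt{n/\nu}\,\mu\pm O(\tau)\bar\mu$. By Lemma 3.2,
$$0\le\langle h,\lambda(0)-\lambda(bh)\rangle\le2b\|h\|^2/n\le8\tau^2b,$$
which gives item 2. Finally,
$$\|g_b\|\le\|B\|\big(\|\lambda(0)\|+2b\|h\|/n\big)\le O(\sqrt{\bar m})(1+b/\sqrt n),$$
which gives item 3. ∎

### A.4 Proof of Lemma 3.5

Given $w\sim Q_{bx}$,
$$\Pr(x'\in S\mid w)=\frac{\int_Se^{b\langle w,v-x\rangle}P(dv)}{\int e^{b\langle w,v-x\rangle}P(dv)}.$$
The numerator has expectation $\int_Se^{F(bv)-F(bx)}P(dv)$. By Jensen's inequality on $U$, the denominator is at least $e^{-k_0+b\langle w,\bar x-x\rangle}$.

By (3) and $\nabla^2F\preceq I$, with probability at least $1-e^{-t}$,
$$b\langle w,\bar x-x\rangle\ge\langle\nabla F(bx),b(\bar x-x)\rangle-bd\sqrt{2t}\ge F(b\bar x)-F(bx)-\tfrac12b^2d^2-bd\sqrt{2t}.$$
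Use this bound where it holds, bound the ratio by 1 elsewhere, and take expectations. ∎

### A.5 Proof of Theorem 3.1

Put $t=\log(10/\zeta)$, $k_0=\log\mathrm{Cov}_{\eta_0,\delta}(R)+t$ and $r_0=\pi(2\eta_0+\varepsilon_\delta)$.

**Step 1: prior mass near the signal.** Turn an optimal cover into disjoint cells $S_i$ of geodesic diameter at most $2\eta_0$. Let $(x^*,\tilde x)$ be an optimal coupling of $R$ and $P$, and set
$$p_i=\Pr\big(x^*\in S_i,\ \mathrm d_{\mathrm S}(x^*,\tilde x)\le\varepsilon_\delta\big).$$
By Markov's inequality, $\sum_ip_i\ge1-2\delta$. Cells with $p_i<e^{-k_0}$ contribute at most $e^{-t}$ to this sum. So with probability at least $1-2\delta-e^{-t}$, the signal lies in a cell with $p_i\ge e^{-k_0}$.

Fix such an $x^*$. Then $U=\{v:\|v-x^*\|\le r_0\}$ has $P(U)\ge e^{-k_0}$. The mean $\bar x$ of $P(\cdot\mid U)$ satisfies
$$\|\bar x-x^*\|\le r_0,\qquad1-\langle\bar x,x^*\rangle\le r_0^2/2.$$

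**Step 2: control of $F$.** Apply Lemma 3.4 with $\bar m=m$ and $b=\mu/2$. From $\sqrt{nk}\le m\le\tau^2n$ we get $\tau^2m\ge k$. Hence $\Pr(\mathcal E^c)\le\zeta/2$ for large $C$. Both $b$ and $b\sigma$ are at most $\tau^2\sqrt n$, so on $\mathcal E$,
$$\mu_b=(2\pm O(\tau))\,b,\qquad\omega_b=O(\tau).$$

We have $\nabla F(bx^*)=(b+\mu_b)x^*+g_b$, and $\langle x^*,v-x^*\rangle=-\|v-x^*\|^2/2$ for every unit vector $v$. The bounds $0\preceq\nabla^2F\preceq I$ now give
$$\begin{aligned}F(bv)-F(bx^*)&\le-\tfrac12b\mu_b\|v-x^*\|^2+b\langle g_b,v-x^*\rangle,\\
F(b\bar x)-F(bx^*)&\ge-2b^2r_0^2+b\langle g_b,\bar x-x^*\rangle.\end{aligned}$$

By (4) and Markov's inequality, outside a further event of probability $2e^{-t}$,
$$\int e^{b\langle g_b,v-x^*\rangle-\omega_b^2b^2\|v-x^*\|^2/2}P(dv)\le e^t,\qquad\langle g_b,\bar x-x^*\rangle\ge-r_0\sqrt{2t}.$$
Combining these bounds gives, for all $r\ge0$ simultaneously,
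$$\int_{\|v-x^*\|\ge r}e^{F(bv)-F(b\bar x)}P(dv)\le\exp\big(-(1-O(\tau))b^2r^2+2t+3b^2r_0^2\big).\tag{7}$$

**Step 3: contraction.** Let $X_j=b^2\|x^{(j)}-x^*\|^2$ and $t_j=t+K-j$. For $K-L\le j<K$, apply Lemma 3.5 with parameter $t_j$, using $bd\le\sqrt{X_j}+br_0$ and (7). With conditional probability at least $1-2e^{-t_j}$,
$$(1-O(\tau))X_{j+1}\le k_0+\tfrac12\big(\sqrt{X_j}+br_0+\sqrt{2t_j}\big)^2+2t+3b^2r_0^2.$$
By Young's inequality, this implies
$$X_{j+1}\le(1+O(\tau))\big(k_0+\tfrac12X_j\big)+O(\tau^{-1})(b^2r_0^2+t_j).$$
The failure probabilities sum to at most $2e^{-t}$. Since $K>L$, the point $x^{(K-L)}$ is a unit vector and $X_{K-L}\le4b^2$. Iterating gives
$$X_K\le(2+O(\tau))k_0+O(\tau^{-1})(b^2r_0^2+t)+4b^2(2/3)^L.$$

For large $C$, the terms in $k_0$ and $t$ total at most $(2+O(\tau))k$, and $4(2/3)^L\le\tau\theta^2$. The assumption on $m$ says that $2k/b^2\le\theta^2/(1+\gamma)^2$. Therefore
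$$\|x^{(K)}-x^*\|\le r_1+r_2,\qquad r_1=\frac{\theta}{1+\gamma/2},\qquad r_2=O(\tau^{-1/2})\,r_0.$$

A chord of length $r\le2$ subtends an angle at most $\min(r+r^3,\pi r/2)$. Use the first bound if $r_2\le r_1$ and the second otherwise. In both cases the angle is less than $\theta+\pi r_2$, as required.

The total failure probability is at most $2\delta+5e^{-t}+\zeta/2=2\delta+\zeta$. ∎

## Appendix B. Lower bound proofs

Set $\bar m=\min\{(1-\gamma)m_\star,\tau^2n\}$ in case (a), and $\bar m=\min\{m_\star/3,\tau^2n\}$ in case (b). Since $\theta\le\tau$ and $k\le\tau^2\theta^2n$,
$$\bar m\ge\max(m,\,k/\tau^2),\qquad\theta\bar\mu=\sqrt{8k}\,\bar m/m_\star\le(1-\gamma)\sqrt{8k}.\tag{8}$$
In Appendices B and C, "with high probability" means with probability $1-O(e^{-\tau^2k})$. By (8), the event $\mathcal E$ of Lemma 3.4 holds with high probability.

Let $x^*=x_1$, $\Delta=x^*-v_0$ and $r=\|\Delta\|=2\sin(\theta/2)\le\theta$. Then $\langle v_0,\Delta\rangle=-r^2/2$, and
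$$\langle x_i,\Delta\rangle=-\tfrac12r^2\cos\theta+\sin^2\theta\,\langle v_i,v_1\rangle.$$
Also $\|x_i-x_1\|^2\ge2(1-\tau)\sin^2\theta\ge r^2$ for $i\ne1$. Thus every support point $x\ne x^*$ satisfies
$$\langle x,\Delta\rangle=-(1\pm3\tau)\frac{r^2}2,\qquad r\le\|x-x^*\|\le2r,\qquad\text{while}\quad\langle x^*,\Delta\rangle=\frac{r^2}2.\tag{9}$$
In particular, the support is $\eta$-separated. Keeping only $v_0$ in the denominator of the prior step gives
$$\Pr(x'=x^*\mid w)\le\exp\big(-(1-\tau)k+b\langle w,\Delta\rangle\big).\tag{10}$$

### B.1 Proof of Lemma 3.7

With high probability, $\mathcal E$ and the following two bounds hold.

First, $\|B(x-x^*)\|\le3\sqrt{\bar m}\,\|x-x^*\|$ for all support points $x$. Indeed $\|Bf\|=\|Af\|$, so this fails with probability at most $Ne^{-2\bar m}\le e^{-k}$.

Second, by (4), item 3 of Lemma 3.4 and $\sqrt{k/n}\le r$,
$$\langle g_b,\Delta\rangle\le\omega_br\sqrt{2k}\le O(\tau)\big(r\sqrt k+br^2\big).$$

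Fix such data and a support point $x\ne x^*$. By Lemma 3.2,
$$\langle\nabla F(bx),\Delta\rangle=b\langle x,\Delta\rangle+\mu_b\frac{r^2}2+\langle g_b,\Delta\rangle+\langle\lambda(bBx)-\lambda(bh),B\Delta\rangle.$$
The map $\lambda$ is $(2/n)$-Lipschitz, so the last term is at most
$$\frac{2b}n\cdot6r\sqrt{\bar m}\cdot3r\sqrt{\bar m}\le36\tau^2br^2.$$
By item 2 of Lemma 3.4 and (8), $\mu_br/2\le(1-\gamma+O(\tau))\sqrt{2k}$.

By (3), outside probability $e^{-\tau^2k}$, the variable $\langle w,\Delta\rangle$ exceeds its mean by at most $\tau r\sqrt{2k}$. Put $\beta=br$. Using (9) and then maximizing over $\beta$, we get
$$\begin{aligned}b\langle w,\Delta\rangle&\le(1-\gamma+O(\tau))\,\beta\sqrt{2k}-(1-O(\tau))\frac{\beta^2}2\\
&\le\frac{(1-\gamma+O(\tau))^2}{1-O(\tau)}\,k\ \le\ (1-\gamma)k.\end{aligned}$$
By (10), the transition probability is at most $e^{-\tau^2k}+e^{-(\gamma-\tau)k}\le2e^{-\tau^2k}$. ∎

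### B.2 Proof of Lemma 3.8

Let $Z'\sim\mathcal N(0,I_n)$, and let $Z$ be its projection onto $x^{*\perp}$. By invariance we may write $w_\perp=\|w_\perp\|Z/\|Z\|$, with $Z'$ independent of $(\langle w,x^*\rangle,\|w_\perp\|)$. With high probability,
$$\|Z\|\le(1+\tau)\sqrt n,\qquad|\langle Z',v_1\rangle|\le\tau\sqrt{2k},\qquad|\langle Z',x^*\rangle|\le\tau\sqrt{2k}.$$

Choose $\lfloor N^\tau\rfloor$ disjoint blocks in $\{2,\dots,N\}$, each of size $\lceil N^{1-2\tau}\rceil$. Distinct indices satisfy $\|v_i-v_l\|^2\ge2(1-\tau)$. By the Sudakov–Fernique inequality [19], the expected maximum of $\langle Z',v_i\rangle$ over a block is at least $\sqrt{1-\tau}$ times that of independent standard Gaussians. Since $k\ge C$, it is at least $(1-O(\tau))\sqrt{2k}$.

By Gaussian concentration, each block maximum is at least its mean minus $\tau\sqrt{2k}$, outside probability $e^{-\tau^2k}$. By Markov's inequality, with high probability at least half of the blocks have this property.

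For the maximizing index $i$ of such a block,
$$\langle Z,x_i-x^*\rangle=\sin\theta\,\langle Z,v_i-v_1\rangle\ge(1-O(\tau))\,\theta\sqrt{2k}.$$
Also $0\le1-\langle x_i,x^*\rangle\le(1+\tau)\theta^2$. If $w$ satisfies the inequality in the lemma, then
$$\begin{aligned}\langle w,x_i-x^*\rangle&=\frac{\|w_\perp\|}{\|Z\|}\langle Z,x_i-x^*\rangle-(1-\langle x_i,x^*\rangle)\langle w,x^*\rangle\\
&\ge\big(\tfrac\gamma4-O(\tau)\big)\,\theta\sqrt{2k/n}\,\|w_\perp\|\ \ge\ 0.\end{aligned}$$
So at least $\lfloor N^\tau\rfloor/2$ points are each at least as likely as $x^*$ in the prior step. That step therefore selects $x^*$ with probability $O(e^{-\tau k})$. ∎

### B.3 Proof of Lemma 3.9

Set $s=1$ in case (a). Let $a=bs$ and $u=bx^{(0)}\sim\mathcal N(0,a^2I_n)$, and write $u=u_\parallel x^*+u_\perp$. Then $Bu_\perp=\|u_\perp\|G$, where $G\sim\mathcal N(0,I_m)$ is independent of $(u,h)$. With high probability, $\mathcal E$ holds and
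$$|u_\parallel|\le a\sqrt{2k},\qquad\|u_\perp\|\le(1+\tau)a\sqrt n,\qquad\|G\|\le2\sqrt{\bar m}.$$

**Case 1: hypothesis (a) with $b\le1/\tau$.** We have $\|Bu\|=O(a\sqrt{n\bar m})$, so $\|\lambda(Bu)\|\le O(1+a)\sqrt{\bar m/n}$. With high probability, $\|B\Delta\|\le3r\sqrt{\bar m}$ and $\langle u,\Delta\rangle\le ar\sqrt{2k}$. By (3) and (8), with high probability,
$$b\langle w,\Delta\rangle\le O\big(b(1+a)\,r(\sqrt k+\bar\mu)\big)=O(\tau^{-2}\sqrt k).$$
This is at most $k/4$ because $k\ge C$. Now apply (10).

**Case 2: hypothesis (a) with $b>1/\tau$, or hypothesis (b).** We verify the inequality of Lemma 3.8. The Lipschitz bound on $\lambda$ gives
$$\langle\nabla F(u),x^*\rangle=u_\parallel+\langle h,\lambda(u_\parallel h+Bu_\perp)\rangle\le2|u_\parallel|+\langle h,\lambda(Bu_\perp)\rangle.$$
Let $a'=\|u_\perp\|/\sqrt\nu\le(1+\tau)a$. By Lemma 3.3,
$$\sqrt\nu\,\langle h,\lambda(Bu_\perp)\rangle\le\sum_{i=1}^mh_i\psi(a'G_i)+O(\tau)(1+a)\bar m.$$
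Given $u$, the summands are i.i.d. By (6), they have sub-exponential norm $O(1+a)$ and mean at most $\sqrt{2/\pi}\,(1+a'/2)\,\mathbb Eh_1$. By Bernstein's inequality, their sum exceeds its mean by at most $\tau(1+a)\bar m$, outside probability $O(e^{-c_0\tau^2\bar m})$. Since $\nu\ge n$, with high probability
$$\langle h,\lambda(Bu_\perp)\rangle\le(1+O(\tau))(1+a/2)\,\bar\mu.$$
Using (3) with $t=k$, together with (8) and $\theta\le\tau$, we get, with high probability,
$$\theta\langle w,x^*\rangle\le(2+a)\Big(\frac{\bar m}{m_\star}+O(\tau)\Big)\sqrt{2k}.\tag{11}$$

The likelihood is constant along $\ker B$. Given $B$, and averaging over $u$, the projection of $w$ onto $\ker B\cap x^{*\perp}$ is therefore $\mathcal N(0,(1+a^2)I)$. This subspace has dimension at least $n-m-1$. So with high probability
$$\|w_\perp\|\ge(1-O(\tau))\sqrt{(1+a^2)n}.\tag{12}$$

Finally, we bound the product
$$\frac{2+a}{\sqrt{1+a^2}}\cdot\frac{\bar m}{m_\star}.$$
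Under (a) with $a=b>1/\tau$, it is at most $(1+2\tau)(1-\gamma)$. Under (b), it is at most $\sqrt5/3<3/4$. Both bounds are at most $1-\gamma/2$, so (11) and (12) imply the inequality of Lemma 3.8.

The joint law of $(B,u)$ is invariant under orthogonal maps fixing $x^*$, and hence so is the law of $w$. Lemma 3.8 completes the proof. ∎

### B.4 Proof of Theorem 3.6

The event $x^*=v_0$ has probability $N^{-\tau}$. Condition on any other value of $x^*$. By (9), an iterate has error less than $\eta$ only if it equals $x^*$.

However $\varrho_0$ is selected from $\Lambda$, the probability that $x^{(1)}=x^*$ is at most the sum of the probabilities for the fixed choices. By Lemma 3.9, this is $O(|\Lambda|N^{-\tau^2})$.

Outside an event of probability $O(|\Lambda|N^{-\tau^2})$, the conclusion of Lemma 3.7 holds for every $\varrho\in\Lambda$. Given such data and any history that has avoided $x^*$, the next iteration reaches $x^*$ with probability at most $2N^{-\tau^2}$.

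The total probability is at most
$$N^{-\tau}+O(|\Lambda|+K)\,N^{-\tau^2}\le N^{-c},$$
because $c=\tau^2/4$ and $\log N\ge C$. ∎

## Appendix C. Proof of Theorem 4.1

Keep $x^*=x_1$, $\Delta$ and $r$ from Appendix B, and fix $b$. Put
$$\tilde\Sigma=AA^\top+b^2\sigma^2I,\qquad H=A^\top\tilde\Sigma^{-1}A,\qquad g=bA^\top\tilde\Sigma^{-1}\xi.$$
By Gaussian conditioning, the likelihood step from $x$ draws
$$w\sim\mathcal N\big(bx+bH(x^*-x)+g,\ I-H\big).$$
We have $0\preceq H\preceq I$ and $\operatorname{tr}H\le m$. The singular value decomposition gives $\|g\|\le\|\xi\|/(2\sigma)$, which is at most $\sqrt n$ with high probability. The law of $g$ is rotation invariant. By (F4), with high probability,
$$\langle g,f\rangle\le\tau\|f\|\sqrt{2k}\qquad\text{for }f\in\{\Delta,x^*\}.$$

**Later iterations.** The law of $H$ is invariant under orthogonal conjugation. By concentration on the sphere, a fixed unit vector $f$ satisfies $|f^\top Hf-\operatorname{tr}H/n|\le\tau$ outside probability $2e^{-c_0\tau^2n}$. Apply this to the directions of the at most $2N$ nonzero vectors $x^*-x\pm\Delta$, where $x\ne x^*$ is in the support. The union bound succeeds because $k\le\tau^4n$. Polarization and (9) then give, for all such $x$,
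$$\langle x+H(x^*-x),\Delta\rangle\le\Big(-\frac12+\frac mn+O(\tau)\Big)r^2\le-\frac\gamma4r^2.$$
Put $\beta=br$. Outside conditional probability $e^{-\tau^2k}$,
$$b\langle w,\Delta\rangle\le2\tau\beta\sqrt{2k}-\frac\gamma4\beta^2\le\frac{8\tau^2k}\gamma\le\frac k4.$$
By (10), the conclusion of Lemma 3.7 holds.

**First iteration.** Given $(A,\xi)$, and averaging over $x^{(0)}$, the vector $w$ is Gaussian with mean $bHx^*+g$ and covariance at most $(1+b^2)I$. With high probability,
$$\theta\langle w,x^*\rangle\le O(\tau)\sqrt{(1+b^2)k}.$$
The projection of $w$ onto $\ker A\cap x^{*\perp}$ is $\mathcal N(0,(1+b^2)I)$, in dimension at least $n/2-1$. So $\|w_\perp\|\ge\frac12\sqrt{(1+b^2)n}$ with high probability. The law of $w$ is invariant under orthogonal maps fixing $x^*$, so Lemma 3.8 gives the conclusion of Lemma 3.9.

The union bound of Appendix B.4 now applies unchanged. ∎
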